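# Exact minimax constants for sparse plus unstructured covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Liu and Pan asked how to estimate a covariance matrix that is the sum of a strongly sparse matrix and an unstructured one. We study this question in spectral norm, for $n$ Gaussian observations in dimension $p\ge n$. The sparse part has at most $d$ off-diagonal entries per row, subject to a minimum signal condition, and the unstructured part has norm at most $\delta=o(d^{-1/2})$. For fixed $d\ge3$ and $n\delta^2\gg\log^2p$, the minimax risk is asymptotic to $\{1+d/(2\sqrt{d-1})\}\delta$. For growing $d$, the constant decreases in steps. If $n\delta^2=d^b$, $p\ge 2d^5$ and $\log p=d^{o(1)}$, the risk divided by $\delta\sqrt d$ tends to $1$, $1/\sqrt2$ and $1/\sqrt3$ for $b$ in $(0,1)$, $(1,2)$ and $(3,4)$, respectively. For the other non-integer $b>0$ our bounds differ by at most 11%. The least favourable patterns are Ramanujan graphs and generalized polygons. An explicit entrywise weighting of the sample covariance matrix attains all the exact constants. We also bound from below what scalar weighting of soft thresholding and linear shrinkage loses.

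*Keywords:* Thresholding, Shrinkage, Minimax constant, Schur multiplier, Generalized polygon.
*2010 MSC:* 62H12, 62C20, 05C50

## 1. Introduction

When the dimension $p$ exceeds the sample size $n$, the sample covariance matrix has to be regularized. Two approaches are in common use.

The first is shrinkage, as in Ledoit and Wolf [15], which needs no pattern in the population matrix. The second exploits a pattern. Bickel and Levina [2] and Rothman et al. [19] threshold the entries, and Cai and Zhou [6] found the optimal rates over sparse classes. Cai et al. [5] taper the entries of a bandable matrix, and Bien [3] extends banding to a given graph. Levina and Vershynin [16] and Chen et al. [7] bound the fluctuation of the sample covariance matrix after entrywise multiplication by any fixed mask, leaving the choice of the mask open.

Yang, Liu and Pan [21] asked what should be done when $\Sigma=A+B$, with $A$ strongly sparse and $B$ unstructured. They proposed a weighted average of a soft thresholding estimator and a linear shrinkage estimator. Their theory compares this average with an oracle of the same form, so it does not say how much better another estimator could be. The closest results we know impose more structure. Agarwal et al. [1] and Fan et al. [11] take the second component to have low rank, and Bien et al. [4] obtain rates for matrices that are close in spectral norm to a banded one. Chernozhukov et al. [9] treat sparse plus dense vectors. Kumar et al. [14] recently showed that covariance thresholding can fail for sparse principal components once the rest of the covariance matrix is unrestricted.

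The main contribution of this article is to find the best achievable spectral norm error, including its constant, in several regimes. We assume Gaussian data, $p\ge n$, a bounded spectrum, a minimum signal condition on $A$, and $\|B\|\le\delta=o(d^{-1/2})$, where $d$ is the row sparsity of $A$. The precise assumptions are (C1)–(C3) below.

For fixed $d$ and $n\delta^2\gg\log^2p$, the minimax risk is asymptotic to
$$\Big(1+\frac{d}{2\sqrt{d-1}}\Big)\delta .$$
For $d\to\infty$ it is asymptotic to
$$\frac{\delta\sqrt d}{2\cos\{\pi/(k+2)\}}\qquad\text{when}\quad d^{k-1}\log^2p\ll n\delta^2\ll d^k,\quad p\ge2d^{k+1},\quad k\in\{1,2,4\}.\tag{1}$$
Thus a polynomial increase of the sample size can leave the risk unchanged to first order, after which the risk drops to a new level. The upper bound in (1) holds for every $k$. For $k=3$ and $k\ge5$ we do not have a matching lower bound.

We also analyse the estimator of [21] when $d\to\infty$ and the threshold tends to zero while staying above the noise level. Even with oracle weights, its constant is at least $1$ once $n\delta^2\gg d\log p$. It therefore loses a factor of at least $\sqrt2$ on the second step and $\sqrt3$ on the fourth. With a threshold of order $\sqrt{\log p/n}$, it loses an unbounded factor on each of the three steps.

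The main tool is an explicit mask for an arbitrary graph of bounded degree. The mask is sparse, equals one on the edges and has a small Schur multiplier norm. It borrows two ideas. Overlaps of sets underlie both the trapezoidal taper of [5] and Yu's property A [22], and the comparison with a regular tree comes from the Alon–Boppana bound [13, 18]. Our lower bound hides a rank-one matrix as the sum of an expander and a matrix of small norm. The same mechanism makes expanders fail the operator norm localization property [8], which is equivalent to property A [20]. The extremal spectral properties of generalized polygons are known; see Cioabă et al. [10]. To our knowledge, the mask and the minimax constants are new.

Section 2 constructs the estimator. Section 3 states its properties and the lower bounds. Section 4 makes the comparison with [21]. All proofs are in the Appendix.

## 2. Methodology

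Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance matrix $\Sigma=(\sigma_{ij})$, and let $S_n=(s_{ij})=n^{-1}\sum_tX_tX_t^\top$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. All graphs are simple.

Let $\mathcal U(d,\mu,\delta)$ be the set of positive definite $\Sigma$ with $\|\Sigma\|\le2$ that can be written as $\Sigma=A+B$, where $A=(a_{ij})$ and $B=(b_{ij})$ are symmetric and

- each row of $A$ has at most $d$ nonzero off-diagonal entries, all of absolute value at least $\mu$;
- $\|B\|\le\delta$.

The support of $A$ is unknown and its diagonal is unrestricted. The minimax risk is
$$\mathcal R=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\mathcal U(d,\mu,\delta)}E\|\widehat\Sigma-\Sigma\|.$$

### 2.1. Entrywise weights

If a matrix $W$ equals one on the diagonal and on the support of $A$, then $W\circ S_n$ has bias $W\circ B-B$. The other entries of $W$ are free. Setting them to zero keeps the variance small, but $\|W\circ B\|$ can then be as large as about $\sqrt d\,\|B\|$. We use the free entries to reduce this factor.

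Let $G$ be a graph on $\{1,\dots,p\}$ with maximum degree at most $D$, where $D\ge3$. Attach disjoint infinite trees to its vertices to obtain a $D$-regular graph $G^*$. Let $N_l(i,o)$ be the number of non-backtracking walks in $G^*$ from $i$ to $o$ of length at most $l$, and define
$$F_l(i)=\{(o,t):\ o\in G^*,\ t\in\mathbb Z,\ 1\le t\le N_l(i,o)\}.$$
This is the ball of radius $l$ with multiplicities. Its size does not depend on $i$:
$$|F_l(i)|=V_l=\Delta_0+\dots+\Delta_l,\qquad \Delta_0=1,\quad\Delta_l=D(D-1)^{l-1}\ \ (l\ge1).$$

Fix a depth $k\ge1$. Define two matrices indexed by $0,\dots,k$. The matrix $\Lambda$ is diagonal, with $\Lambda_{ll}=\Delta_l^{-1}+\Delta_{l+1}^{-1}$ for $l<k$ and $\Lambda_{kk}=\Delta_k^{-1}$. The matrix $P$ has $P_{l-1,l}=P_{l,l-1}=\Delta_l^{-1}$ and zeros elsewhere. Let $r$ be the largest eigenvalue of $\Lambda^{-1/2}P\Lambda^{-1/2}$, and set $\kappa_k(D)=1/r$.

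By the Perron–Frobenius theorem there is a positive vector $z$ with $Pz=r\Lambda z$. Put $c=\Lambda z$ and
$$f_i=\sum_{l\text{ even}}c_l\mathbf 1_{F_l(i)},\qquad g_i=\sum_{l\text{ odd}}c_l\mathbf 1_{F_l(i)},\qquad Z=\sum_{l\text{ even}}\ \sum_{l'\text{ odd}}c_lc_{l'}V_{\min(l,l')}.$$
The mask $W=W_k(G,D)$ has entries
$$w_{ij}=\frac{\langle f_i,g_j\rangle+\langle f_j,g_i\rangle}{2Z},\qquad 1\le i,j\le p,\tag{2}$$
where the inner product is taken with respect to counting measure.

### 2.2. Implementable algorithm

Set $h=\lfloor16\delta^2/\mu^2\rfloor$ and $D=d+h$.

**Algorithm**

1. Compute the sample covariance matrices $S^{(1)}$ of the first $\lfloor n/2\rfloor$ observations and $S^{(2)}$ of the others.
2. Let $\widehat G$ join $i\ne j$ when $|s^{(1)}_{ij}|>\mu/2$. If some degree exceeds $D$, replace $\widehat G$ by the graph with no edges.
3. Return $\widehat\Sigma_k=W_k(\widehat G,D)\circ S^{(2)}$.

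**Remark 1.** For $k=1$ the mask is the indicator of the edges and the diagonal, so $\widehat\Sigma_1$ is hard thresholding with sample splitting. For $k\ge2$, entries at which $A$ vanishes also receive weight. Only walks of length at most $k$ are used, so the computation is polynomial in $n$, $p$ and $D^k$. The tuning uses $d,\mu,\delta$, and we do not study adaptation to them.

## 3. Theoretical properties

Throughout, $C$ denotes a positive absolute constant that may change from line to line. Limits are taken as $n\to\infty$, with $p,d,\mu,\delta$ depending on $n$, and $a_n\ll b_n$ means $a_n/b_n\to0$. Write $\xi=K\sqrt{\log p/n}$, where $K\ge1$ is the absolute constant of Lemma 1.

**Conditions**

(C1) The observations are Gaussian, $p\ge n\ge3$, $d\ge3$ and $\delta>0$.

(C2) $4\xi\le\mu\le1/(16\sqrt d)$.

(C3) $\delta\ll\mu\sqrt d$ and $\delta\sqrt d\to0$.

**Remark 2.** The lower bound in (C2) plays the role of the minimum signal condition in [21], but is imposed only on the sparse part. The upper bound is the natural scale for $d$ entries per row under a bounded spectrum. Condition (C3) allows entries of $B$ to exceed those of $A$ when $d\to\infty$, so the support of $A$ need not be exactly recoverable.

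Our first result is deterministic. Define
$$\gamma_k=\frac1{2\cos\{\pi/(k+2)\}},$$
so that $\gamma_1=1$, $\gamma_2=1/\sqrt2$, $\gamma_4=1/\sqrt3$ and $\gamma_k\downarrow1/2$.

**Theorem 1.** *Let $G$ have maximum degree at most $D$, where $D\ge3$, and let $W=W_k(G,D)$.*

1. *$W$ is symmetric, has entries in $[0,1]$, equals one on the diagonal and on the edges of $G$, and has row sums at most $V_k\le3D^k$.*
2. *For a $p\times p$ matrix $M$, let $M_{[o]}$ be its principal submatrix on the ball of radius $k$ around $o$ in $G$. Then*
$$\|W\circ M\|\le\kappa_k(D)\max_o\|M_{[o]}\|\le\kappa_k(D)\|M\|.$$
3. *We have $\kappa_k(D)\le\gamma_k(D+1)/\sqrt{D-1}$. For $k\ge2$ we also have $\kappa_k(D)\le\gamma_{k-1}D/\sqrt{D-1}$.*

**Remark 3.** If $M$ is supported on the edges and the diagonal, then $W\circ M=M$. Hence, whatever the signs and sizes of its entries,
$$\max_o\|M_{[o]}\|\ \ge\ \frac{2\sqrt{D-1}}{D}\cos\Big(\frac{\pi}{k+1}\Big)\|M\|.$$
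The factor $2\sqrt{D-1}/D$ cannot be increased, as adjacency matrices of regular graphs of large girth show. This gives the sharp worst-case localization constant, in the sense of [8], for matrices of propagation one.

**Theorem 2.** *Under (C1) and (C2), for every $k\ge1$,*
$$\sup_{\Sigma\in\mathcal U(d,\mu,\delta)}E\|\widehat\Sigma_k-\Sigma\|\le\{1+\kappa_k(D)+4\sqrt h\}\,\delta+C(\sqrt{t_k}+t_k),\qquad t_k=\frac{D^k\log^2p}{n}.$$

For the lower bound, let $e=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$. An *$(m,d',\omega)$-graph* is a $d'$-regular bipartite graph with $m$ vertices on each side whose biadjacency matrix $H$ satisfies $\|H-d'ee^\top\|\le\omega$.

**Theorem 3.** *Assume (C1) and (C2). Suppose an $(m,d',\omega)$-graph exists with $3\le d'\le d$ and $2m\le p$. Put $\theta=(1+d'/\omega)\delta$. If $\delta\le\mu\omega$ and $\theta\le1/4$, then*
$$\mathcal R\ge\theta\big(1-2\theta\sqrt{n/m}\big).$$
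*This holds even if the support of $A$ is known.*

The two bounds meet in the following regimes.

**Theorem 4.** *Assume (C1)–(C3).*

1. *If $d$ is fixed and $n\delta^2\gg\log^2p$, then*
$$\frac{\mathcal R}{\delta}\to1+\frac d{2\sqrt{d-1}}.$$
2. *Let $d\to\infty$ and fix $k\ge1$.*
   - *(a) If $n\delta^2\gg d^{k-1}\log^2p$, then $\limsup\mathcal R/(\delta\sqrt d)\le\gamma_k$.*
   - *(b) If $k\in\{1,2,4\}$, $n\delta^2\ll d^k$ and $p\ge2d^{k+1}$, then $\liminf\mathcal R/(\delta\sqrt d)\ge\gamma_k$.*
3. *If $d\to\infty$, then $\liminf\mathcal R/(\delta\sqrt d)\ge1/2$. If moreover $n\delta^2\gg d^k\log^2p$ for every fixed $k$, then $\mathcal R/(\delta\sqrt d)\to1/2$.*

*The upper bounds are achieved by $\widehat\Sigma_k$, with $k$ growing slowly in parts 1 and 3.*

**Corollary 1.** *Assume (C1)–(C3), $d\to\infty$, $p\ge2d^5$, $\log p=d^{o(1)}$ and $n\delta^2=d^{b+o(1)}$. Then the limit points of $\mathcal R/(\delta\sqrt d)$ are as in Table 1.*

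Table 1: The minimax constant as a function of $b$.

| Range of $b$ | Constant | Pattern in the lower bound |
|---|---|---|
| $(0,1)$ | $1$ | projective plane |
| $(1,2)$ | $1/\sqrt2$ | generalized quadrangle |
| $(2,3)$ | between $1/\sqrt3\approx0.577$ and $\gamma_3\approx0.618$ | generalized hexagon |
| $(3,4)$ | $1/\sqrt3$ | generalized hexagon |
| $(k-1,k)$, $k\ge5$ | between $1/2$ and $\gamma_k\le0.555$ | Ramanujan graph |

For every $b>0$, the assumptions hold for large $d$ with $\delta=1/d$, $\mu=1/(16\sqrt d)$, $n=\lceil d^{b+2}\rceil$ and $p=n^3$.

**Remark 4.** The lower bound on step $k$ uses a generalized $(k+2)$-gon of order $(q,q)$. By the Feit–Higman theorem [12], such polygons with $q\ge2$ exist only for $k=1,2,4$. We leave the exact constants on the other steps open.

## 4. Comparison studies

We now compare $\mathcal R$ with the risk of the weighted estimator of [21]. The comparison is analytic, and no simulations are used. With threshold $\lambda$, weight $\rho$ and shrinkage intensity $\tau$, that estimator $\widehat\Sigma_w$ has off-diagonal entries
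$$\rho\,T_{ij}+(1-\rho)\tau s_{ij},\qquad T_{ij}=\operatorname{sign}(s_{ij})\big(|s_{ij}|-\lambda\sqrt{s_{ii}s_{jj}}\big)_+ .$$
We let an oracle choose $\rho,\tau\in[0,1]$ and the diagonal after seeing both the data and $\Sigma$. Define
$$\mathcal R_w(\lambda)=\sup_{\Sigma\in\mathcal U(d,\mu,\delta)}E\inf\|\widehat\Sigma_w-\Sigma\|,$$
where the infimum is over these choices.

**Theorem 5.** *Assume (C1)–(C3) and $d\to\infty$. Let $\lambda$ be deterministic, with $\lambda\ge20\xi$ and $\lambda\to0$.*

1. *For all large $n$, $\ \mathcal R_w(\lambda)\ge C^{-1}\min\{1,\ d\lambda+\delta^2/\lambda\}$.*
2. *If $n\delta^2\gg d\log p$, then $\liminf\mathcal R_w(\lambda)/(\delta\sqrt d)\ge1$.*

Under these assumptions, Theorem 4 gives $\liminf\mathcal R_w(\lambda)/\mathcal R\ge2\cos\{\pi/(k+2)\}$ whenever $k\ge2$ and $n\delta^2\gg d^{k-1}\log^2p$.

If $\lambda$ has order $\sqrt{\log p/n}$, as in [21], then $d\lambda+\delta^2/\lambda$ has order $\delta\sqrt d\,(x+x^{-1})$ with $x^2=n\delta^2/(d\log p)$. Hence $\mathcal R_w(\lambda)/\mathcal R\to\infty$ in every row of Table 1. The estimator can even be inconsistent. For $p=n$, $d=\lceil\log n\rceil$, $\mu=1/(16\sqrt d)$ and $\delta=n^{-1/5}$, its risk stays bounded away from zero, while $\mathcal R\sim\frac12n^{-1/5}\sqrt{\log n}$.

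## Appendix

We first record three known results.

**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. If $p\ge3$, $\log p\le n$, $\|\Sigma\|\le2$, and $S$ is the sample covariance matrix of at least $n/3$ independent $N(0,\Sigma)$ vectors, then*
$$\Pr\Big(\max_{i,j}|S_{ij}-\sigma_{ij}|>K\sqrt{\log p/n}\Big)\le p^{-2}.$$

This is Bernstein's inequality for products of Gaussian variables, followed by a union bound. Note that (C2) implies $d\log p\le n/64^2$.

**Lemma 2** ([7, Theorem 1.1]). *Let $p\ge3$ and $\|\Sigma\|\le2$. Let $W$ be a fixed symmetric matrix and $S$ the sample covariance matrix of $n'$ independent $N(0,\Sigma)$ vectors. Then*
$$E\|W\circ(S-\Sigma)\|\le C\bigg\{\Big(\frac{\max_j\sum_iw_{ij}^2\,\log p}{n'}\Big)^{1/2}+\frac{\|W\|\log p\,\log(n'p)}{n'}\bigg\}.$$

**Lemma 3.**

1. *For each prime $q$ and $k\in\{1,2,4\}$ there is a $(1+q+\dots+q^{k+1},\ q+1,\ \sqrt q/\gamma_k)$-graph.*
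2. *For each $d\ge3$ and $j\ge0$ there is a $(2^jd,\ d,\ 2\sqrt{d-1})$-graph.*
3. *For $d'\ge3$, the nonzero entries of the biadjacency matrix of any $d'$-regular bipartite graph can be given signs so that the resulting matrix has norm at most $2\sqrt{d'-1}$.*

The graphs in part 1 are the incidence graphs of the classical projective planes, generalized quadrangles and generalized hexagons; see [10, Table 1]. Parts 2 and 3 are due to Marcus et al. [17, Theorem 5.3 and the proof of Theorem 5.5].

The next two lemmas contain the properties on which the mask rests.

**Lemma 4.** *If $i=j$ or $i$ is adjacent to $j$, then $F_l(i)\subset F_{l'}(j)$ whenever $l<l'$.*

*Proof.* The case $i=j$ is immediate. Let $i$ be adjacent to $j$, and take a non-backtracking walk from $i$ to $o$ of length at most $l$. If its first step goes to $j$, delete that step. Otherwise, put the step from $j$ to $i$ in front of it. The result is a non-backtracking walk from $j$ to $o$ of length at most $l+1$. The same operation with $i$ and $j$ exchanged recovers the original walk, so the map is injective. Hence $N_l(i,o)\le N_{l+1}(j,o)\le N_{l'}(j,o)$. □

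**Lemma 5.** *For every $i$, $\ \|f_i\|^2=\|g_i\|^2=\kappa_k(D)Z$.*

*Proof.* The Gram matrix of $\mathbf 1_{F_0(i)},\dots,\mathbf 1_{F_k(i)}$ is $\Gamma=(V_{\min(l,l')})$. This is the covariance matrix of partial sums of independent variables with variances $\Delta_0,\dots,\Delta_k$. Therefore
$$x^\top\Gamma^{-1}x=\frac{x_0^2}{\Delta_0}+\sum_{l=1}^k\frac{(x_l-x_{l-1})^2}{\Delta_l},$$
that is, $\Gamma^{-1}=\Lambda-P$. This matrix is positive definite, so $0<r<1$.

Split $z=z^{\rm ev}+z^{\rm od}$ and $c=c^{\rm ev}+c^{\rm od}$ according to the parity of the index. Since $P$ exchanges parities, $Pz^{\rm ev}=rc^{\rm od}$ and $Pz^{\rm od}=rc^{\rm ev}$. By symmetry of $P$, the numbers $\langle z^{\rm ev},c^{\rm ev}\rangle$ and $\langle z^{\rm od},c^{\rm od}\rangle$ are equal. Call their value $v$. Also
$$(\Lambda-P)(z^{\rm ev}+rz^{\rm od})=(1-r^2)c^{\rm ev},$$
so $\Gamma c^{\rm ev}=(z^{\rm ev}+rz^{\rm od})/(1-r^2)$. The same holds with the parities exchanged. It follows that
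$$\|f_i\|^2=\|g_i\|^2=\frac v{1-r^2},\qquad Z=\langle c^{\rm od},\Gamma c^{\rm ev}\rangle=\frac{rv}{1-r^2}.\qquad\square$$

**Proof of Theorem 1.** Let $l$ be even and $l'$ odd. Then
$$0\le|F_l(i)\cap F_{l'}(j)|\le V_{\min(l,l')}.$$
By Lemma 4, the upper bound is attained when $i=j$ or $i$ is adjacent to $j$. Since $c$ is positive, (2) gives $0\le w_{ij}\le1$, with $w_{ij}=1$ in those cases.

Reversing walks shows that $N_{l'}(j,o)=N_{l'}(o,j)$. So a given pair $(o,t)$ belongs to $F_{l'}(j)$ for at most $V_{l'}$ vertices $j$, and
$$\sum_j|F_l(i)\cap F_{l'}(j)|\le V_lV_{l'}\le V_kV_{\min(l,l')}.$$
The same bound holds with $l$ and $l'$ exchanged, so the row sums of $W$ are at most $V_k$. Finally, $V_k=1+D\{(D-1)^k-1\}/(D-2)\le3D^k$. This proves part 1.

For part 2, take unit vectors $x,y\in\mathbb R^p$. For each pair $\alpha=(o,t)$ define $x^\alpha=(x_if_i(\alpha))_{i\le p}$ and $y^\alpha=(y_jg_j(\alpha))_{j\le p}$. Both vectors are supported within distance $k$ of $o$. If $o$ lies in an attached tree, they are also supported within distance $k$ of the vertex of $G$ to which that tree is attached. By the Cauchy–Schwarz inequality and Lemma 5,
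$$\begin{aligned}\Big|\sum_{i,j}x_iM_{ij}y_j\langle f_i,g_j\rangle\Big|&=\Big|\sum_\alpha(x^\alpha)^\top My^\alpha\Big|\\&\le\max_o\|M_{[o]}\|\Big(\sum_\alpha\|x^\alpha\|^2\Big)^{1/2}\Big(\sum_\alpha\|y^\alpha\|^2\Big)^{1/2}\\&=\kappa_k(D)Z\max_o\|M_{[o]}\|.\end{aligned}$$
The other term in (2) obeys the same bound.

For part 3, the matrix $\Lambda^{-1/2}P\Lambda^{-1/2}$ is the adjacency matrix of a weighted path on $k+1$ vertices. For $k=1$ its weight is $(D+1)^{-1/2}$. For $k\ge2$ its $k$ weights are
$$\sqrt{\frac{D-1}{D(D+1)}},\quad\underbrace{\frac{\sqrt{D-1}}D,\ \dots,\ \frac{\sqrt{D-1}}D}_{k-2},\quad\frac1{\sqrt D}.$$
All weights are at least $\sqrt{D-1}/(D+1)$, and the unweighted path on $k+1$ vertices has largest eigenvalue $1/\gamma_k$. Monotonicity of the Perron eigenvalue gives the first bound. Deleting vertex $0$ leaves a path on $k$ vertices with weights at least $\sqrt{D-1}/D$, which gives the second. □

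**Proof of Theorem 2.** Write $W=W_k(\widehat G,D)$. It is independent of $S^{(2)}$. By Theorem 1, both $\max_j\sum_iw_{ij}^2$ and $\|W\|$ are at most $3D^k$. Conditioning on $S^{(1)}$ and using Lemma 2 with $n\le p$ gives
$$E\|W\circ(S^{(2)}-\Sigma)\|\le C(\sqrt{t_k}+t_k).$$

It remains to bound $E\|W\circ\Sigma-\Sigma\|$. Let $\mathcal A$ be the event that $\max_{i,j}|s^{(1)}_{ij}-\sigma_{ij}|\le\mu/4$. By Lemma 1 and (C2), $\Pr(\mathcal A^c)\le p^{-2}$. On $\mathcal A$, for $i\ne j$, there are two kinds of selection error:

- If $a_{ij}=0$ and $|s^{(1)}_{ij}|>\mu/2$, then $|b_{ij}|>\mu/4$.
- If $a_{ij}\ne0$ and $|s^{(1)}_{ij}|\le\mu/2$, then $|b_{ij}|\ge|a_{ij}|-3\mu/4\ge|a_{ij}|/4\ge\mu/4$.

Each row of $B$ has Euclidean norm at most $\delta$, so each row contains at most $h$ errors. In particular, the selected graph has maximum degree at most $D$ and is not replaced in Step 2. By the Cauchy–Schwarz inequality, the missed entries of $A$ in any row have absolute sum at most $4\sqrt h\,\delta$.

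The symmetric matrix $W\circ A-A$ is supported on the missed entries and is bounded there by $|a_{ij}|$. Its norm is therefore at most $4\sqrt h\,\delta$. Thus, on $\mathcal A$,
$$\|W\circ\Sigma-\Sigma\|\le\|W\circ A-A\|+\|W\circ B\|+\|B\|\le\{4\sqrt h+\kappa_k(D)+1\}\delta.$$
On $\mathcal A^c$ we use $\|W\circ\Sigma-\Sigma\|\le\|\Sigma\|_F\le2\sqrt p$. This contributes at most $2p^{-3/2}\le2t_k$ to the expectation. □

In the remaining proofs, for an $m\times m$ matrix $M$, let $[M]$ be the symmetric $p\times p$ matrix with $M$ in rows $1,\dots,m$ and columns $m+1,\dots,2m$, with $M^\top$ in the transposed position, and with zeros elsewhere. Then $\|[M]\|=\|M\|$. For a $p\times p$ matrix $Y$, let $Y^{12}$ denote its block in those rows and columns.

**Proof of Theorem 3.** Let $H$ be the biadjacency matrix and $H_0=H-d'ee^\top$. Then $H_0e=H_0^\top e=0$ and $\|H_0\|\le\omega$. Let $\widetilde H$ be a signing of $H$ from Lemma 3, and put $\Sigma_0=I+2\mu[\widetilde H]$. By (C2), $\|\Sigma_0-I\|\le4\mu\sqrt d\le1/4$.

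For $\varepsilon\in\{-1,1\}^m$ define
$$A_\varepsilon=\Sigma_0+\frac\delta\omega\big[\operatorname{diag}(\varepsilon)H\big],\qquad B_\varepsilon=\delta\big[\operatorname{diag}(\varepsilon)(ee^\top-H_0/\omega)\big].$$
The off-diagonal support of $A_\varepsilon$ is the given graph, and its entries there have absolute value at least $2\mu-\delta/\omega\ge\mu$. The matrices $ee^\top$ and $H_0$ have orthogonal row spaces and orthogonal column spaces, so $\|B_\varepsilon\|=\delta$. With $u=\varepsilon/\sqrt m$,
$$\Sigma_\varepsilon=A_\varepsilon+B_\varepsilon=\Sigma_0+\theta[ue^\top].\tag{3}$$
The eigenvalues of this matrix lie in $[1/2,3/2]$. Hence $\Sigma_\varepsilon\in\mathcal U(d,\mu,\delta)$.

Let $\varepsilon$ be uniform and let $X$ denote the data. The matrix $\Sigma_0^{-1/2}(\Sigma_\varepsilon-\Sigma_0)\Sigma_0^{-1/2}$ has two nonzero eigenvalues $x_1,x_2$, with $|x_j|\le4\theta/3\le1/3$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/3$,
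$$\mathrm{KL}\{N(0,\Sigma_\varepsilon)\,\|\,N(0,\Sigma_0)\}=\tfrac12\sum_{j=1}^2\{x_j-\log(1+x_j)\}\le2\theta^2.$$
The mutual information therefore satisfies $I(\varepsilon;X)\le2n\theta^2$. By Pinsker's inequality and the independence of the $\varepsilon_i$,
$$E\|E(u\mid X)\|^2=\frac1m\sum_iE\big[\{E(\varepsilon_i\mid X)\}^2\big]\le\frac2m\sum_iI(\varepsilon_i;X)\le\frac2mI(\varepsilon;X)\le\frac{4n\theta^2}m.$$

Given an estimator $\widehat\Sigma$, let $y$ be the projection of $(\widehat\Sigma-\Sigma_0)^{12}e$ onto the centred ball of radius $\theta$. That ball contains $\theta u$, so (3) gives
$$\|\widehat\Sigma-\Sigma_\varepsilon\|\ge\|(\widehat\Sigma-\Sigma_0)^{12}e-\theta u\|\ge\|y-\theta u\|\ge\theta-\langle u,y\rangle.$$
Finally, $E\langle u,y\rangle=E\langle E(u\mid X),y\rangle\le2\theta^2\sqrt{n/m}$. □

**Proof of Theorem 4.** We begin with the upper bounds. If $d$ is fixed, (C3) gives $h=0$ eventually. Choose $k\to\infty$ so slowly that $d^k\log^2p\ll n\delta^2$. Then $t_k=o(\delta^2)$, and the last bound of Theorem 1 together with Theorem 2 gives the upper bound in part 1.

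If $d\to\infty$, then $h=o(d)$, so $D\sim d$. Under the assumption of 2(a), $t_k=o(\delta^2d)=o(1)$. Moreover,
$$1+\kappa_k(D)+4\sqrt h\le\{\gamma_k+o(1)\}\sqrt d.$$
This proves 2(a). Since $\gamma_k\to1/2$, a diagonal choice of $k$ gives the upper bound in part 3.

For the lower bounds we apply Theorem 3 with $d'\sim d$ and $\omega$ of order $\sqrt d$. By (C3), the requirements $\delta\le\mu\omega$ and $\theta\le1/4$ then hold eventually.

Conditions (C1) and (C2) give $p\ge2d$. By Lemma 3 there is an $(m,d,2\sqrt{d-1})$-graph with $p/4<m\le p/2$. Here $\theta\sqrt{n/m}\le2\theta\to0$, so
$$\mathcal R\ge\{1-o(1)\}\Big(1+\frac d{2\sqrt{d-1}}\Big)\delta.$$
This completes parts 1 and 3.

For 2(b), let $q$ be the largest prime not exceeding $d-1$. The prime number theorem gives $q\sim d$. The graph in part 1 of Lemma 3 has $q^{k+1}\le m\le d^{k+1}\le p/2$ and $\theta\sim\gamma_k\delta\sqrt d$. Also $n\theta^2/m=O(n\delta^2/d^k)\to0$. Theorem 3 gives the claim. □

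**Proof of Corollary 1.** If $k-1<b<k$, then $d^{k-1}\log^2p\ll n\delta^2\ll d^k$. Apply part 2(a) of Theorem 4 with this $k$. For the lower bound, apply part 2(b) with the smallest member of $\{1,2,4\}$ exceeding $b$, or part 3 if $b>4$. □

**Proof of Theorem 5.** Write $\eta=(1-\rho)\tau$ and $L=\|\widehat\Sigma_w-\Sigma\|$, so that $\rho+\eta\le1$.

*Step 1: a small loss forces $\rho$ to be near one.* We use block diagonal matrices $\Sigma$ with unit diagonal. The first block, specified below, has size $2m\le p/2$. The second has size two and off-diagonal entry $1/2$, which we assign to $A$. The rest is an identity matrix.

Fix a coordinate $i$ of the identity block. The sum of $s_{ij}^2$ over the other coordinates $j$ of that block equals $s_{ii}/n$ times a chi-squared variable with at least $n/4$ degrees of freedom, for large $n$. With probability tending to one, this sum is at least $1/9$ and $\max_{i,j}|s_{ij}-\sigma_{ij}|\le\xi$. We work on this event, and the bounds below hold simultaneously for all choices of the oracle.

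Since $T_{ij}s_{ij}\ge0$, row $i$ gives $L\ge\eta/3$. The block of size two gives $L\ge(1-\rho-\eta)/2-\xi$. Hence
$$\eta\le3L,\qquad1-\rho-\eta\le2L+2\xi,\qquad\rho\ge1-5L-2\xi.\tag{4}$$
Put $\phi(Y)=e^\top Y^{12}e$. Then $|\phi(Y)|\le\|Y\|$, and
$$\phi(\widehat\Sigma_w-\Sigma)=\rho\,\phi(T-\Sigma)+\eta\,\phi(S_n-\Sigma)-(1-\rho-\eta)\phi(\Sigma).\tag{5}$$

*Step 2: proof of part 1.* Let $m=3^j$ be the largest power of three not exceeding
$$\max\Big\{\min\Big(d,\frac1{64\lambda^2}\Big),\ \frac{\delta^2}{16\lambda^2}\Big\}.$$
Then $m\to\infty$, and eventually $m\le1/(16\lambda^2)\le p/4$.

Let $Q=(\cos(2\pi x^\top y/3))_{x,y\in\mathbb F_3^j}$. It is the real part of a Fourier matrix, so $\|Q\|\le\sqrt m$, and $e^\top Qe=1$. Its entries are $1$ and $-1/2$, and the proportion equal to $1$ is $1/3+2/(3m)$. Their average sign is therefore at most $-1/4$ for large $m$.

Take $\Sigma^{12}=aQ$, with no other off-diagonal entries in the first block. There are two cases.

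- If $m\le\delta^2/(16\lambda^2)$, choose $a=4\lambda$ and $B=[aQ]$, which has norm at most $\delta$.
- Otherwise $m\le\min\{d,1/(64\lambda^2)\}$. Choose $a=1/(2\sqrt m)$ and $B=0$. The entries of $aQ$ have absolute value at least $1/(4\sqrt d)\ge\mu$.

In both cases $4\lambda\le a\le1/2$ and $\Sigma\in\mathcal U(d,\mu,\delta)$ for large $n$.

Every entry of $\Sigma^{12}$ has absolute value at least $2\lambda$. In this block, therefore,
$$|T_{ij}-\sigma_{ij}+\lambda\operatorname{sign}(\sigma_{ij})|\le\xi+\lambda\xi\le\lambda/10.$$
It follows that $\phi(T-\Sigma)\ge3m\lambda/20$. Also $|\phi(S_n-\Sigma)|\le m\lambda/20$ and $\phi(\Sigma)=a\le1/2$.

If $L\le1/100$, then (4) gives $\rho\ge0.9$ and $\eta\le0.1$ for large $n$. In that case (4) and (5) yield
$$L\ge\frac{2.6\,m\lambda}{20}-L-\xi,$$
and so $L\ge m\lambda/20$. Thus $L\ge\min(1/100,\,m\lambda/20)$ with probability tending to one. The choice of $m$ gives part 1.

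*Step 3: proof of part 2.* By passing to subsequences we may assume that $\lambda\sqrt d/\delta$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, part 1 and (C3) show that $\mathcal R_w(\lambda)/(\delta\sqrt d)\to\infty$. Otherwise $\lambda$ has order $\delta/\sqrt d$, and the assumptions give $\xi\ll\lambda\ll\mu$ and $p\ge n\gg d^2$.

For the first block use (3), with $\varepsilon=(1,\dots,1)^\top$ and the projective plane whose order is the largest prime not exceeding $d-1$. Thus
$$\Sigma^{12}=2\mu\widetilde H+\theta ee^\top,\qquad\theta\sim\delta\sqrt d,\qquad m\sim d^2.$$
Replacing $\widetilde H$ by $-\widetilde H$ if necessary, we have $\phi(\Sigma)\ge0$.

Since $\theta/m+\xi=o(\lambda)$, the block $T^{12}$ vanishes off the edges. On the edges it equals $(2\mu-\lambda)\widetilde H_{ij}+o(\lambda)$, uniformly. Consequently
$$\phi(T-\Sigma)=-\theta-\lambda e^\top\widetilde He+o(d\lambda)=-\{1+o(1)\}\theta,$$
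where we used $\|\widetilde H\|\le2\sqrt d$. The variable $\phi(S_n-\Sigma)$ has mean zero and variance at most $8/n$, so it is $o_P(\theta)$.

If $L\le\theta$, then (4) gives $\rho\ge1-o(1)$. The last term of (5) is nonpositive, so (5) gives $L\ge\{1-o_P(1)\}\theta$, uniformly over the choices of the oracle. The same bound is trivial if $L>\theta$. Since $L\ge0$, taking expectations proves part 2. □
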